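# Chaotic Regimes of ε-greedy Q-learning in the Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations have long suggested that two single-state Q-learners with ε-greedy exploration can behave chaotically in the Prisoner's Dilemma, even as their learning rate tends to zero. We prove that they can. We first show that the stochastic algorithm has a unique small-step limit through two kinds of simultaneous ties, where its differential equations alone need not determine the motion. We then establish three chaotic regimes of this limit, all at small exploration rates. In every symmetric dilemma with $2R>T+S$, and in its asymmetric analogues, identical learners with a suitable discount factor near one have positive topological entropy. In the same games, patient learners that differ only in their exploration rates have a strange attractor, for a positive-measure set of values of the second rate. In an open set of strongly asymmetric dilemmas, identical myopic learners have a positive Lyapunov exponent at almost every point of an invariant region. In all three regimes the players cooperate nearly all the time, although defection is dominant.

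## 1. Introduction

Q-learning (Watkins & Dayan, 1992) converges in a stationary environment, but a second learner makes the environment nonstationary. The Prisoner's Dilemma ought to be an easy case, since each player has a dominant action, and gradient ascent on action probabilities does converge to mutual defection (Singh et al., 2000). Wunder, Littman and Babes (2010) found that ε-greedy Q-learning need not. Their continuous-time model, IQL-ε, alternated irregularly between cooperation and conflict. They reported a chaotic attractor on numerical evidence, and argued that it is intrinsic to the algorithm.

In this paper we prove that such chaos exists. One obstacle is that the model is incomplete where it matters most. Each return to cooperation passes through a state in which both players have tied values, and there the equations can have many solutions. We identify two kinds of tie at which the random algorithm selects a single solution, and we construct chaotic sets that meet no other kind. Our trajectories are therefore limits of ordinary Q-learning, on every finite horizon, as the learning rate tends to zero. The main result is that *every* dilemma satisfying the usual condition $2R>T+S$ has a strange attractor, for patient learners with suitable small and unequal exploration rates. Two further theorems treat identical learners.

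Later analyses of this algorithm have taken other directions. Banchio and Mantegazza (2022) and Geng et al. (2026) solve the continuous-time model on the subspace where the two players hold equal values. There they find a cooperative rest point. Dolgopolov (2024) and Xu and Zhao (2024) study long-run outcomes as exploration vanishes at a fixed learning rate. Proofs of chaos for other learning rules have used steps of positive size (Palaiopanos et al., 2017) or larger games (van Strien & Sparrow, 2011). In a 2-player 2-action game, a smooth flow on mixed strategies is planar and cannot be chaotic (see Czechowski & Piliouras, 2022). To our knowledge, the results below are the first proofs of chaos for IQL-ε.

Section 2 defines the dynamics and resolves the ties. Section 3 summarizes the results and computes the phases of one cycle. Sections 4, 5 and 6 establish the three regimes.

## 2. Q-learning as a Hybrid System

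This section reduces the learning process to a map of the plane.

### 2.1. The Infinitesimal Algorithm (IQL-ε)

Two players repeatedly choose C or D. We write $j$ for the opponent of player $i$. Player $i$ receives $R_i^\circ,S_i^\circ,T_i^\circ,P_i^\circ$ when its own action and its opponent's are CC, CD, DC, DD, respectively. The game is a *dilemma* if $T_i^\circ>R_i^\circ>P_i^\circ>S_i^\circ$ for both players.

Player $i$ takes its non-greedy action with probability $\eta_i=\epsilon_i/2\in(0,\frac12)$, independently of everything else. Ties are broken by any rule. After taking action $a$ and receiving $r$, it updates

$$Q_i(a)\leftarrow Q_i(a)+\alpha\big(r+\gamma\max_{a'}Q_i(a')-Q_i(a)\big),\qquad 0\le\gamma<1 .$$

Put $q=(1-\gamma)Q$ and let each round last $\alpha(1-\gamma)$ units of time. Let $q^\alpha(t)$ be the interpolated process. We write

- $m_i$ for the larger value of player $i$, called its *level*, and $\ell_i$ for the smaller;
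- $g_i=m_i-\ell_i$ for its *gap*, and $x_i=q_i(C)-q_i(D)$ for its signed gap;
- $R_i,S_i,T_i,P_i$ for the payoffs averaged over the opponent's exploration, so that, for example, $R_i=(1-\eta_j)R_i^\circ+\eta_jS_i^\circ$;
- $\kappa_i=\eta_i/(1-\gamma)$.

Let $u_i$ and $\bar u_i$ be the averaged payoffs of the greedy and non-greedy actions against the opponent's greedy action. Away from ties, the expected updates are

$$\dot m_i=(1-\eta_i)(u_i-m_i),\qquad \dot\ell_i=\eta_i(\bar u_i-m_i)+\kappa_ig_i. \tag{1}$$

Hence

$$\dot g_i=(1-2\eta_i)(\hat u_i-m_i)-\kappa_ig_i,\qquad \hat u_i=\frac{(1-\eta_i)u_i-\eta_i\bar u_i}{1-2\eta_i}. \tag{2}$$

We denote the four values of $\hat u_i$ by $\hat R_i,\hat S_i,\hat T_i,\hat P_i$. They satisfy $\hat R_i<R_i<\hat T_i$ and $\hat S_i<\hat P_i$. All trajectories below have levels in the range $\hat P_i<m_i<\hat T_i$.

A *Filippov solution* is a Lipschitz path whose velocity lies, almost everywhere, in the convex hull of the fields (1) for the greedy pairs possible at the current point. We use the following standard fact (Roth & Sandholm, 2013). If $q^\alpha(0)$ converges as $\alpha\to0$, the laws of $q^\alpha$ on a finite horizon are tight, and every limit law is carried by Filippov solutions. It applies because the steps are $O(\alpha)$, the accumulated noise has variance $O(\alpha)$, and the set-valued field has convex values and a closed graph.

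### 2.2. One-player Ties

Suppose that $j$ is greedy for C and $x_i$ falls to zero with $m_i>\hat R_i$. The fields on both sides then point toward $x_i<0$, so $i$ switches to D.

Suppose instead that $i$ is greedy for D and $x_j=0$. Both fields point toward $x_j=0$, so the two values of $j$ fall together. We call this sliding motion a *siege by $i$*. Player $j$ is greedy for C a fraction

$$\phi_j=\frac{m_j-\hat P_j}{2m_j-\hat P_j-\hat S_j}$$

of the time, and

$$\dot m_j=-\big[(1-\eta_j)\phi_j+\eta_j(1-\phi_j)\big](m_j-S_j). \tag{3}$$

Player $i$ obeys (1) and (2) with $u_i=P_i+\phi_j(T_i-P_i)$, $\bar u_i=S_i+\phi_j(R_i-S_i)$ and

$$\hat u_i=h_i(m_j):=\hat P_i+\phi_j(\hat T_i-\hat P_i).$$

In both situations Filippov solutions are unique in forward time (Filippov, 1988, §10).

### 2.3. Two-player Ties

A *dual tie* is a state with $x_1=x_2=0$. It is specified by its levels $(m_1,m_2)$. At a dual tie, the siege by $i$ is *open* if $m_i<h_i(m_j)$, so that it would enlarge $g_i$. It is *closed* if $m_i>h_i(m_j)$. We call the tie

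- *calm* if $m_1<\hat R_1$, $m_2<\hat R_2$, and both sieges are closed;
- *rebellious* if $m_1>\hat R_1$, the siege by 1 is closed, and the siege by 2 is open.

At a calm tie a Filippov solution may keep both players tied. The algorithm does not.

**Lemma 1** *Let $q^\alpha(0)$ converge in probability to a calm or rebellious tie. On some interval $[0,t_0]$, the process converges uniformly in probability to a single solution. From a calm tie this solution enters $x_1,x_2>0$ at once. From a rebellious tie it is the siege by 2.*

**Proof** We use Lyapunov functions of the kind familiar for random walks with piecewise constant drift (Fayolle et al., 1995). Label the closed quadrants $G$ of the $x$-plane by their greedy pairs. By (2), the drifts of $x$ at the tie are

$$v_{CC}=(r_1,r_2),\quad v_{DC}=(-b_1,-s_2),\quad v_{CD}=(-s_1,-b_2),\quad v_{DD}=(p_1,p_2).$$

Here $r_i,b_i,s_i,p_i$ are $1-2\eta_i$ times $\hat R_i-m_i$, $\hat T_i-m_i$, $m_i-\hat S_i$, $m_i-\hat P_i$. The last three are positive. The siege by $i$ is open when $b_i/s_j>p_i/p_j$ and closed under the reverse inequality.

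We choose convex functions $f_1,f_2$, linear on each quadrant, such that $V=\min(f_1,f_2)$ has this property:

(∗) For each $k$ and $G$, either the linear form $f_k|_G$ is positive at $v_G$, or $f_k>V$ on $G\setminus\{0\}$.

At a calm tie, take $b_i/s_j<\lambda_i<p_i/p_j$ and $f_i=x_i+K\max(x_i,0)-\lambda_ix_j$, with $K$ large. For $f_1$ the first alternative holds on CC, DC and DD, while $f_1>0>f_2$ on $CD\setminus\{0\}$. The case of $f_2$ is symmetric. Since $\lambda_1\lambda_2<1$, the inequality $V>0$ forces $x_1,x_2>0$.

At a rebellious tie, take $\max(b_1/s_2,\,s_1/b_2)<\lambda<p_1/p_2$. Take $\nu>0$ with $r_1+\nu r_2<0$, and $K>\lambda/\nu$. Put $f_1=x_1-\lambda x_2$ and $f_2=-K(x_1+\nu x_2)$. The first alternative can fail only for $f_1$ on CC and for $f_2$ on DD. The second holds in those cases, because $f_1-f_2$ has positive coefficients. Here $V>0$ forces $x_2<0$.

Let $X_n$ be $x/(\alpha(1-\gamma))$ after $n$ rounds. Its increments are bounded. For small $t_0$, the process stays in a small neighborhood of the tie, where the conditional mean increment is close to $v_G$. Put $U=e^{-\theta f_1}+e^{-\theta f_2}$, with $\theta>0$ small.

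Convexity gives $f_k\ge f_k|_G$ everywhere. So a term of $U$ that satisfies the first alternative of (∗) contracts in conditional expectation by a fixed factor. A term that satisfies the second is at most $e^{-c|X_n|}U(X_n)$, and it grows by a bounded factor in one round. Thus there are a ball $B$ and $c_0>0$, independent of $\alpha$, with

$$\mathbb E\big[U(X_{n+1})\mid\text{past}\big]\le(1-c_0)U(X_n)\qquad\text{when }X_n\notin B. \tag{4}$$

Next we bound the number of visits to $B$. Some convex combination of the $v_G$ has $V>0$. At a calm tie take $v_{CC}$, and at a rebellious tie take the vertical combination of $v_{CD}$ and $v_{DD}$. Each $v_G$ is itself an average of the increments produced at the tie by the four joint actions. Consequently a fixed finite word of joint actions takes every point of $B$ to a point where $U\le\frac12\min_BU$, after we shrink the neighborhood if necessary. Every joint action has conditional probability at least $\eta_1\eta_2$, so this word has probability bounded below. After it, (4) and optional stopping bound the probability of a return to $B$ by $\frac12$. The number of visits therefore has a geometric tail, uniformly in $\alpha$.

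Let $N_n$ count the visits before round $n$. For a large constant $A$, the process $(1-c_0)^{-n}A^{-N_n}U(X_n)$ is a nonnegative supermartingale. Its maximal inequality and the bounds $e^{-\theta V}\le U\le2e^{-\theta V}$ give

$$V(X_n)\ge V(X_0)+cn-C\quad\text{for all rounds up to time }t_0,$$

with probability tending to one as $C\to\infty$, uniformly in $\alpha$. Hence every limit path satisfies $V(x(t))\ge ct$.

At a calm tie, this places the path inside CC for $t>0$. At a rebellious tie it gives $x_2<0$. In that region $|x_1|$ cannot increase, so $x_1=0$ and the path is the siege by 2. □

### 2.4. Cycles and the Return Map

A *cycle* starts at a calm tie and has the following phases.

- **I. Peace.** Both players are greedy for C until the gap of exactly one player $i$ closes.
- **II. Defection.** Player $i$ is greedy for D until the gap of $j$ closes.
- **III. Siege.** Player $i$ besieges $j$ until its own gap closes, at a dual tie.
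- **IV. Rebellion.** If that tie is rebellious, player 2 besieges player 1 until the next dual tie.

The names peace and rebellion follow Wunder et al. (2010). Their cycle also contains a prolonged dual tie, which ours avoids.

A cycle is *regular* if the levels stay in $(\hat P_i,\hat T_i)$, each gap closes with negative derivative, and the final tie is calm. The *return map* $F$ sends the initial tie $(w,z)$ to the final one. By the implicit function theorem, regularity is an open condition, and $F$ is smooth in the tie and in all parameters. An orbit of $F$ is *regular* if all its cycles are regular and their durations have infinite sum.

**Lemma 2** *Started at a tie with a regular orbit, Q-learning converges in probability to the corresponding trajectory as $\alpha\to0$, uniformly on each finite horizon. Also, any set of calm ties with positive area is reached from a set of initial values with positive volume in $\mathbb R^4$.*

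**Proof** Apply Lemma 1 at each dual tie, conditionally on the past, and use forward uniqueness between dual ties. For the second claim, follow the siege by 2 backward from a calm tie for a short time, and then follow the DD field backward for a short time. The first motion is transverse to $x_2=0$ within $x_1=0$, and the second is transverse to $x_1=0$. So the tie and the two times are local coordinates on an open subset of $\mathbb R^4$. □

## 3. Classes of Dilemmas and Their Cycles

A positive affine change of a player's payoffs changes its values $q_i$ in the same way. We may therefore take

$$P_i^\circ=0,\qquad R_i^\circ=1,\qquad T_i^\circ=1+a_i,\qquad S_i^\circ=-\sigma_i .$$

Call the dilemma *standard* if $a_1<1+\sigma_2$ and $a_2<1+\sigma_1$. For a symmetric game this is the condition $2R>T+S$. It holds for the payoffs $(T,R,P,S)=(4,3,1,0)$ used by Wunder et al. Table 1 lists our results.

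*Table 1.* Three chaotic regimes. Exploration rates are small in each.

| | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Dilemmas | all standard | all standard | an open, asymmetric set |
| Exploration rates | equal | unequal, $\epsilon_2$ in a set of positive measure | equal |
| Discount factor | near 1, linked to $\epsilon$ | any value near 1 | 0 |
| Form of chaos | positive entropy | strange attractor | uniform expansion |
| Initial values covered | an uncountable set | positive volume | positive volume |

We treat $\eta_i$ and $\kappa_i$ as independent parameters in (1)–(3), and allow them to vanish. When $\eta_1=\eta_2=0$,

$$h_i(m)=\frac{(1+a_i)m}{2m+\sigma_j}.$$

This function is increasing, and the dilemma is standard exactly when $h_1(1),h_2(1)<1$. With these functions, define the constants

$$H=h_2(1),\qquad \omega=2/h_2'(1).$$

### 3.1. Peace

Solving (1) and (2) from a calm tie gives

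$$e^{\kappa_it}g_i(t)=\int_0^te^{\kappa_is}\Big[(1-2\eta_i)\big(R_i-m_i(0)\big)e^{-(1-\eta_i)s}-\eta_i(T_i-R_i)\Big]ds. \tag{5}$$

For $\eta_i>0$ the bracket starts positive, decreases strictly, and has a negative limit. So (5) has exactly one positive zero, and its derivative there is negative.

### 3.2. Defection and Siege

Set all $\eta$'s and $\kappa$'s to zero. Suppose that $i$ starts phase II tied at level 1, while $j$ has level 1 and lower value $y\in(0,1)$. Phase II ends with $m_j=y$ and $g_i=a_i(1-y)/(1+\sigma_j)$.

Put $D(m)=m(m+\sigma_j)$. During the siege, $\frac{d}{dt}D(m_j)=-D(m_j)$ and $\dot g_i=h_i(m_j)-1-g_i$. Thus the derivative of $g_i/D(m_j)$ with respect to $m_j$ is

$$J=(1-h_i)D'/D^2 .$$

The siege ends with $m_i=1$ and $m_j=Z(y)$, where

$$\frac{a_i(1-y)}{(1+\sigma_j)D(y)}=\int_{Z(y)}^yJ(m)\,dm. \tag{6}$$

**Lemma 3** *In a standard dilemma, with $i=1$, we have $0<Z(y)<y$, $Z(y)\to1$ as $y\to1$, and*

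$$0<Z'(y)<\frac{1-Z(y)}{1-y}.$$

**Proof** Both $1-h_1$ and $D'/D$ are positive and decreasing on $(0,1]$, so $JD$ and $J$ are too. Also, $J$ is not integrable at 0. This gives the first two claims.

Let $K$ be the common value in (6). Differentiating,

$$J(Z)Z'=J(y)+K\frac{D'(y)}{D(y)}+\frac{K}{1-y}>0.$$

Since $-J'\ge JD'/D$, integration over $[Z,y]$ gives $J(Z)-J(y)\ge KD'(y)/D(y)$. Moreover $K<(y-Z)J(Z)$. Hence $Z'<1+(y-Z)/(1-y)$. □

For a standard dilemma we can therefore define $y_0\in(H,1)$, $\theta_0$ and $\lambda$ by

$$Z(y_0)=H,\qquad \theta_0=\log\frac{1-H}{1-y_0}>0,\qquad \lambda=Z'(y_0)\,\frac{1-y_0}{1-H}\in(0,1). \tag{7}$$

### 3.3. Short Rebellions

The *margin* of a dual tie is $\chi=h_2(m_1)-m_2$. The siege by 2 is open when $\chi>0$.

**Lemma 4** *In a standard dilemma, let $m_1-1$, $\chi>0$ and all $\eta_i,\kappa_i$ be small. The siege by 2 ends, with negative gap derivative, at the tie*

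$$(w',z')=(m_1-\chi\Omega,\ m_2+\chi\Theta).$$

*The functions $\Omega,\Theta$ are smooth near the base point $m_1=1$, $\chi=\eta_i=\kappa_i=0$, where $\Omega=\omega$ and $\Theta=0$. If all $\eta_i,\kappa_i$ vanish, then $\Theta=0$. The final tie is calm whenever $w'<\hat R_1$.*

**Proof** Along the siege, $g_2(t)/t$ is smooth in $t$ and the data, and equals $(1-2\eta_2)\chi$ at $t=0$. At the base point $\dot m_2=0$, so its $t$-derivative is $\frac12h_2'(1)\dot m_1<0$. Its zero is therefore $\chi$ times a smooth function with base value $\omega/|\dot m_1|$. This gives the formula. When $\eta_2=\kappa_2=0$, the value $\ell_2$ is constant, so $\Theta=0$.

At the final tie, the siege by 2 is closed because the gap derivative is negative. The siege by 1 is closed because $h_1(H)<1$. Finally, $z'<\hat R_2$ because $H<1$. □

## 4. Chaos for Identical Learners

For identical learners, long and short periods of peace can follow one another in almost any order.

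**Theorem 1** *Fix a standard dilemma. For every sufficiently small $\kappa>0$, and then every sufficiently small $\epsilon$, let both players use exploration rate $\epsilon$ and discount factor $\gamma=1-\epsilon/(2\kappa)$. There is a compact set $\Lambda$ of calm ties, with $F(\Lambda)\subseteq\Lambda$ and regular orbits, such that:*

1. *Each peace is either long, with duration of order $1/\kappa$, or short, with duration of order $\kappa$. The sequences of types that occur are exactly those with no two consecutive short ones.*
2. *The topological entropy of $F$ on $\Lambda$ is at least $\log\frac{1+\sqrt5}2$.*
3. *Both players are greedy for C a fraction $1-O(\kappa)$ of the time.*

**Proof** We use the path-crossing form of the horseshoe argument (Kennedy & Yorke, 2001).

*Coordinates.* By (5), the time $\tau$ at which player 1's gap closes is a continuous, strictly decreasing function of $w<\hat R_1$, with range $(0,\infty)$. We use $(\tau,z)$ as coordinates. On a bounded range of $\tau$ we have $w=1+O(\eta)$, where $\eta=\epsilon/2$.

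Fix $\kappa$ and let $\eta\to0$. Uniformly on compact sets of $(\tau,z)$ with $\tau>0$ and $z$ near $H$, phases I–III converge to the following motion. Player 1 remains tied at level 1 until time $\tau$, and then defects. At that time

$$m_2=1-(1-z)e^{-\tau},\qquad g_2=(1-z)\frac{e^{-\kappa\tau}-e^{-\tau}}{1-\kappa}>0. \tag{8}$$

In phase III we have $\dot g_1\le h_1(1)-1<0$. So that phase ends at a tie $(1+L,\tilde z)$, where

$$L=\kappa\int_{\text{II, III}}g_1\,dt>0,\qquad \chi=h_2(1+L)-\tilde z .$$

We estimate this limiting motion as $\kappa\to0$, and choose $\eta$ last.

*Long peaces.* Let $\tau=\theta/\kappa$ and $z\to H$. By (8),

$$\chi\to H-Z\big(1-(1-H)e^{-\theta}\big).$$

This limit is positive for $\theta<\theta_0$ and negative for $\theta>\theta_0$. Fix $\theta_-<\theta_0<\theta_+$ so close together that the margins are small enough for Lemma 4. On this range $c_1\kappa\le L\le c_2\kappa$, for constants $c_1,c_2>0$. Put $c=c_1/(2\omega)$ and $C=2c_2/\omega$.

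*Short peaces.* Let $\tau$ be of order $\kappa$. At the end of peace $g_2$ has order $\tau$, and until phase III we have $\ell_2=z+O(\kappa\tau^2)$. In phase II, $-\dot g_2$ and $\dot g_1$ lie between positive constants. In phase III, so do $-\dot g_1$ and $-\dot m_2$. Therefore

$$c_3\tau\le z-\tilde z\le c_4\tau,$$

where $c_3,c_4>0$ depend only on the game, and $L$ has exact order $\kappa^3$. Hence $\chi=(z-\tilde z)-(z-H)+O(\kappa^3)$.

*Two boxes.* Put $\tau_-=c/(2c_4)$ and $\tau_+=2C/c_3$, and define

$$\mathcal L=\{\theta_-\le\kappa\tau\le\theta_+,\ \ \kappa^4\le z-H\le C\kappa\},$$

$$\mathcal S=\{\tau_-\le\tau/\kappa\le\tau_+,\ \ c\kappa\le z-H\le C\kappa\}.$$

These boxes are disjoint, and for small $\eta$ they consist of calm ties. Each has two sides on which $\tau$ is constant. By the estimates above and Lemma 4, one such side has $\chi<0$, and the other has $\chi>0$ and $w'<1$. Where $\chi=0$, the formula of Lemma 4 gives $w'=1+L>1$. For fixed $\kappa$, these strict inequalities survive at small $\eta$, with slack independent of $\eta$. Since $L>0$, the tie after phase III is rebellious whenever $\chi>0$.

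*Landing points.* In the limiting motion, $w'=1$ implies $\chi=L/\Omega$. Since $h_2'(1)=2/\omega$, it then follows that

$$z'-H=h_2(1+L)-H-\chi+\chi\Theta=(1/\omega+o(1))L .$$

So for small $\kappa$, and then small $\eta$, a cycle from either box whose next peace has length $\tau'\in[\tau_-\kappa,\theta_+/\kappa]$ satisfies

$$L/(2\omega)\le z'-H\le2L/\omega. \tag{9}$$

From $\mathcal L$, this puts $z'-H$ in $[c\kappa,C\kappa]$. From $\mathcal S$, it puts $z'-H$ in $[\kappa^4,c\kappa)$.

*Itineraries.* Say that a path *crosses* a box if it lies in the box and joins the two sides just described. A crossing path has a subpath with $\chi\ge0$ along which $w'$ passes from above 1 to below 1, with slack independent of $\eta$. Along a further subpath, $\tau'$ therefore runs through all of $[\tau_-\kappa,\theta_+/\kappa]$, and the cycles are regular. By (9), the image of a path crossing $\mathcal L$ contains paths crossing both boxes. The image of a path crossing $\mathcal S$ contains one crossing $\mathcal L$. No point of $\mathcal S$ maps into $\mathcal S$.

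The points of $\mathcal L\cup\mathcal S$ with $\chi\ge0$ and $(w',z')\in\mathcal L\cup\mathcal S$ form a compact set. On this set $\chi>0$ and the cycles are regular. Let $\Lambda$ consist of the points whose iterates all remain in it. Induction on crossing paths realizes every finite itinerary without $\mathcal{SS}$, and compactness realizes every infinite one.

The itinerary map is thus a continuous factor map onto the golden mean shift, which proves (1) and (2). At least every second peace is long, and phases II–IV have bounded duration. This proves (3). □

Positive entropy also implies chaos in the sense of Li and Yorke (Blanchard et al., 2002).

## 5. Strange Attractors in Every Standard Dilemma

The set in Theorem 1 may have zero area. We now obtain chaos from a set of positive area.

We say that $F$ has a *strange attractor* if some iterate of $F$ preserves an ergodic SRB measure that has a positive Lyapunov exponent and a basin of positive area. An SRB measure is one with absolutely continuous conditional measures on unstable manifolds. Its basin consists of the ties whose orbits are regular and equidistribute to it. By Lemma 2, the corresponding initial Q-values have positive volume.

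**Theorem 2** *For every standard dilemma there is $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$ and every sufficiently small $\epsilon_1$, the map $F$ has a strange attractor for a set of values of $\epsilon_2$ of positive Lebesgue measure. On the attractor, both players are greedy for C a fraction $1-O(\epsilon_1)$ of the time, where the constant depends on the game and on $\gamma$.*

The attractor comes from two competing effects. A lower level for player 2 tends to carry over to the next cycle. It also causes a deeper rebellion, hence a longer peace, during which player 2 recovers. The first effect is linear and the second is logarithmic. Together they produce the folded map

$$\Phi_v(X)=v+\lambda(X-1-\log X),\qquad X>0,$$

with $\lambda$ as in (7). We rely on the following result, which does not require the map to be invertible.

**Theorem** (Berger, 2019, Theorem 0.1 and §0.2) *There is $b_0>0$ such that, if $B:\mathbb R^3\to\mathbb R^2$ has $C^2$ norm less than $b_0$, then for a set of $\mu\ge-2$ of positive Lebesgue measure the map*

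$$(\xi,y)\mapsto(\xi^2+\mu,\,0)+B(\xi,y,\mu)$$

*preserves an ergodic hyperbolic SRB probability measure whose basin has positive area.*

### 5.1. A Quadratic Family Inside the Folded Map

The next rescaling is analogous to the one used near homoclinic tangencies (Palis & Takens, 1993).

**Lemma 5** *Let $0<\lambda<1$. There are an integer $N$, a number $v_*>0$ and nonzero $r,r'$ for which*

$$(\xi,\mu)\mapsto\frac{\Phi^N_{v_*+r'\mu}(1+r\xi)-1}{r}$$

*is defined on $[-4,4]^2$, with all iterates positive, and is as close as we wish to $\xi^2+\mu$ in $C^2$.*

**Proof** For $v\in[0,\frac12]$, put $U_0=1$ and let $U_{k+1}>1$ solve $\Phi_v(U_{k+1})=U_k$. Then

$$U_{k+1}\ge1+(U_k-\tfrac12)/\lambda\ge U_k+\tfrac12,$$

so $U_k$ grows at least exponentially, uniformly in $v$.

We have $\Phi_v(v)\to\infty$ as $v\to0$, while $\Phi_{1/2}(\frac12)<1$. Hence some $v_n\in(0,\frac12)$ satisfies $\Phi_{v_n}(v_n)=U_n(v_n)$. At this parameter the critical point has the periodic orbit

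$$1\mapsto v_n\mapsto U_n\mapsto\dots\mapsto U_1\mapsto1 .$$

Since $U_n\le1+\log(1/v_n)$, the number $v_n$ tends to zero faster than any exponential in $n$. The product $\Pi_n=\prod_{k=1}^n\Phi'(U_k)$ lies in $[(\lambda/3)^n,\lambda^n]$. Take

$$N=n+2,\qquad v_*=v_n,\qquad r=-\frac{2v_n}{\lambda^2\Pi_n},\qquad r'=\frac{\lambda r^2}2 .$$

Then $r/\Pi_n^2\to0$ and $-\lambda r'/v_n=r/\Pi_n$.

Let $\xi,\mu$ be complex, with modulus at most 5. The first iterate of $1+r\xi$ is $v_n+r'(\xi^2+\mu+O(r))$. Since $r'/v_n\to0$, the second iterate is

$$U_n+\frac r{\Pi_n}\big(\xi^2+\mu+o(1)\big).$$

Each later step changes a deviation $d$ from $U_k$ into $\Phi'(U_k)d+O(|d|^2)+r'\mu$, where $0<\Phi'(U_k)<\lambda<1$. The deviations therefore remain $O(|r|/\Pi_n)$, and the last one is

$$r\big(\xi^2+\mu+o(1)\big)+O\big(r^2/\Pi_n^2+r'\big)=r\big(\xi^2+\mu+o(1)\big).$$

Cauchy's estimates give $C^2$ convergence on the real square as $n\to\infty$. □

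### 5.2. Proof of Theorem 2

*Step 1: small exploration.* Fix $\gamma$, set $\epsilon_2=\rho\epsilon_1$, and put $A_i=(1-\gamma)a_i$. Use the time variable $\theta=\kappa_1t$ in (5) and let $\epsilon_1\to0$. For $\theta$ bounded away from zero, the terms containing $e^{-\theta/\kappa_1}$ vanish together with all their derivatives. In the limit both levels equal 1, and

$$g_1+A_1=(1-w+A_1)e^{-\theta},\qquad g_2+A_2=(1-z+A_2)e^{-\rho\theta}.$$

When player 1's gap closes, player 2 therefore has lower value

$$Y(w,z)=1+A_2-(1-z+A_2)\Big(1+\frac{1-w}{A_1}\Big)^{-\rho}. \tag{10}$$

Consider ties near $(1,H)$ that are calm at zero exploration and have $Y$ slightly below $y_0$. Since $Y<1$, player 1 defects first. Phases II and III converge to those of Section 3.2, and end with the small positive margin $H-Z(Y)$.

We must check that the resulting tie is rebellious. At the end of peace, $\ell_1=R_1+o(\eta_1)$. By (1), the level of player 1 after phase III satisfies

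$$\frac{m_1-R_1}{\eta_1}\ \longrightarrow\ \int_{\text{II, III}}\Big(\bar u_1-m_1+\frac{g_1}{1-\gamma}\Big)dt .$$

The integral is taken along the motion of Section 3.2, which does not depend on $\gamma$. For $Y$ near $y_0$, the integral of $g_1$ is bounded below by a positive constant, and the integral of $\bar u_1-m_1$ is bounded. So for $\gamma$ near 1 the limit is positive, and $m_1>R_1>\hat R_1$, as required.

Let $W(z)$ be the value of $w'$ in Lemma 4 for the tie $(1,z)$, with all $\eta_i,\kappa_i$ zero. Thus $1-W(H-\chi)=\chi\Omega_0(\chi)$, where $\Omega_0$ is smooth and $\Omega_0(0)=\omega$. Because $W<1$ at positive margins, the final tie is calm for small $\epsilon_1$.

Phases II–IV depend smoothly on their initial states and on $\eta_i,\kappa_i$, including at zero. Hence, on compact sets of the triples $(w,z,\rho)$ under consideration, the cycles are regular for small $\epsilon_1$, and $F$ converges in $C^2$ to

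$$F_0(w,z)=\big(W(z'),z'\big),\qquad z'=Z(Y(w,z)).$$

*Step 2: patience.* The image of $F_0$ lies on the curve $w=W(z)$. Let $\delta=1/\log(1/A_1)$, so that $\delta\to0$ and $A_i=o(\delta)$ as $\gamma\to1$. Put $c=(1-H)\theta_0$. Parametrize the curve and the exploration ratio by

$$z=H-\delta cX,\qquad \rho=\frac{\theta_0\big(1+\delta(1-v/\lambda)\big)}{\log(\delta c\omega/A_1)}. \tag{11}$$

The following expansions hold in $C^2$ on compact sets of $(X,v)$ with $X>0$. First,

$$\log\Big(1+\frac{1-W(z)}{A_1}\Big)=\log\frac{\delta c\omega}{A_1}+\log X+o(1).$$

Multiplying by $\rho$ gives $\theta_0+\delta\theta_0(1-v/\lambda+\log X)+o(\delta)$. Also, $1-z=(1-H)(1+\delta\theta_0X)$. So (10) and (7) yield

$$1-Y=(1-y_0)\Big[1+\delta\theta_0\big(X-1-\log X+v/\lambda\big)\Big]+o(\delta).$$

Expanding $Z$ at $y_0$, we find that the next value of $X$ is

$$\frac{H-Z(Y)}{\delta c}=\Phi_v(X)+o(1). \tag{12}$$

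*Step 3: choice of parameters.* We make four choices, in order.

First fix $N,v_*,r,r'$ from Lemma 5, with a sufficiently small error. The orbit segments in that lemma lie in a compact subset of $X>0$.

Second, take any $\gamma$ close enough to 1. Put $X=1+r\xi$ and $v=v_*+r'\mu$. By (12), the restriction of $F_0^N$ to the curve is $C^2$-close to $\xi^2+\mu$. All $N$ of its steps meet the conditions of Step 1.

Third, introduce a transverse coordinate $y$ by $w=W(z)+\beta y$, and take $\beta>0$ small. The image of $F_0$ has $y=0$, and the dependence of $F_0^N$ on $y$ vanishes in $C^2$ as $\beta\to0$.

Fourth, take $\epsilon_1$ small. By Step 1, on $[-4,4]^3$ we now have $N$ regular cycles and

$$F^N(\xi,y)=(\xi^2+\mu,0)+B(\xi,y,\mu),$$

with $\|B\|_{C^2}$ as small as we wish.

It remains to extend $B$ to $\mathbb R^3$. Fix a diffeomorphism $\psi:\mathbb R\to(-4,4)$ that is the identity on $[-3,3]$ and has bounded first and second derivatives. Replace $y$ by $\psi(y)$ in $B$, and multiply by a fixed cutoff in $(\xi,\mu)$ that equals 1 on $[-3,3]^2$. Berger's theorem applies to the extension.

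Under the extended map, $|y|<1$ after one step. An orbit escapes to infinity if it ever has $|\xi|>3$, or if $\mu>1$. So the SRB measure lives where the extension agrees with $F^N$. The map $(\xi,y)\mapsto(\xi,\psi(y))$ carries its basin into the basin for $F^N$, which therefore has positive area.

By (11), $\epsilon_2$ is a nonconstant affine function of $\mu$, so the good values of $\epsilon_2$ have positive measure. Each peace has duration of order $1/\epsilon_1$, and the other phases have bounded duration. This gives the last claim. □

## 6. Robust Chaos for Identical Myopic Learners

Theorem 2 uses patience and unequal exploration, and its parameter set need not be open. A suitable asymmetry in the game removes all three restrictions. The mechanism is a corner in the return map, as in the robust chaos of Banerjee et al. (1998). Here the corner occurs where the identity of the first defector changes.

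**Theorem 3** *Let $\gamma=0$. For every sufficiently small common exploration rate $\epsilon$, there is a nonempty open set of dilemmas with the following property. There are a parallelogram $\mathcal R$ of calm ties and constants $c>0$, $\Gamma>1$ such that almost every point of $\mathcal R$ has a regular orbit that stays in $\mathcal R$ and satisfies*

$$\|DF^n\|\ge c\,\Gamma^n\qquad\text{for all }n .$$

*On these orbits both players are greedy for C a fraction $1-O(\sqrt\epsilon)$ of the time. The property persists under small changes of $\epsilon_1,\epsilon_2$ and $\gamma$.*

**Proof** Put $\eta=\delta^2$. In this proof we normalize the *averaged* payoffs, taking $P_i=0$, $R_i=1$, $T_i=1+a_i$ and $S_i=-\sigma_i$. Choose

$$\sigma_1=\sigma=\tfrac1{100},\qquad \sigma_2=\theta/\delta,\qquad a_1=k\theta/\delta,$$

with constants $\theta>0$ and $0<k<\frac14$ to be fixed below. The original payoffs differ from the averaged ones by $O(\delta)$, so they form a dilemma.

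For a siege by 2, the integrand in (6) is $J(m)=(\sigma+(1-a_2)m)/D(m)^2$, with $D(m)=m(m+\sigma)$. Choose $a_2$ so that $\int_{1/2}^1J=0$. Then $J$ changes sign once, from positive to negative, inside $(\frac12,1)$. Thus $a_2>1+\sigma$ and $h_2(\frac12)<1<h_2(1)$. In particular, the game is not standard.

For $y$ near 1, this siege ends at the simple root $Z(y)$ of (6) near $Z(1)=\frac12$. Differentiating (6), and using $0<J(\frac12)<16\sigma$, gives

$$Z'(1)=\frac1{(1+\sigma)J(1/2)}>6. \tag{13}$$

*Peace.* Consider ties with $w$ near $\frac12$ and $z=1-\delta\zeta$, where $\zeta$ lies in a compact subset of $(0,\infty)$. They are calm for small $\delta$, since $\hat R_1=1-O(\delta)$, $\hat R_2=1-O(\delta^2)$, $h_1(z)=k+O(\delta)$ and $h_2(\frac12)<1$.

With $\gamma=0$, equation (1) reads $\dot\ell_i=\eta(\bar u_i-\ell_i)$. At time $s/\delta$ of the peace, the quantities $g_1$ and $g_2/\delta$ converge in $C^1$ to $1-w-k\theta s$ and $\zeta-a_2s$. Define

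$$u=k\theta\zeta/a_2-(1-w),\qquad \beta=k\theta^2/a_2,$$

and use $(u,w)$ as coordinates, with $u$ small. The gaps close simultaneously on a *switching curve*, which converges in $C^1$ to the line $u=0$.

*The side $u<0$.* Player 2 defects first, and in the limit player 1 has lower value $y=1+u$. The siege by 2 ends at $w'=Z(y)$. During this siege, in the limit,

$$\frac d{dt}\,\frac{1-\ell_2}\delta=\theta(1-\phi_1),\qquad \dot m_1=-(1-\phi_1)m_1 .$$

The quantity $(1-\ell_2)/\delta$ starts the siege at zero, so $\zeta'=\theta\log(y/w')$. The final tie is calm, and the limiting map is

$$u'=f(u):=\beta\log\frac{1+u}{Z(1+u)}-1+Z(1+u),\qquad w'=Z(1+u). \tag{14}$$

*The side $u>0$.* Player 1 defects first, and player 2 has gap $\delta g$, with $g=a_2u/(k\theta)$ in the limit. Use the variables $(m_i-1)/\delta$ and $(\ell_i-1)/\delta$, with time $t/\delta^2$ in phase II and $t/\delta$ in phase III. In these variables, (1)–(3) are smooth at $\delta=0$.

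To leading order, phase II has $\dot g_2=-\theta/\delta$ and $\dot g_1=k\theta/\delta$. It ends with $g_1=\delta kg$ and $m_2=1-\delta g$. Phase III has $\dot m_2=-1$ and $\dot g_1=k-1$. It ends with $m_2=1-\delta g/(1-k)$.

Meanwhile $\ell_1$ changes by only $O(\delta^3)$, whereas $\hat R_1=1-k\theta\delta+o(\delta)$. Since also $k<1<h_2(1)$, the tie is rebellious. The rebellion is the siege computed above with $y=1$, so $\zeta'=g/(1-k)+\theta\log2$. The limiting map is

$$u'=f(0)+\frac u{1-k},\qquad w'=\tfrac12. \tag{15}$$

Both branches extend smoothly across the switching curve, by allowing the short phases to have negative duration. They converge in $C^1$ to (14) and (15).

*An invariant region.* At $\beta_0=1/(2\log2)$ we have $f(0)=0$. At this value, (13) gives

$$M:=-f'(0)=(2\beta_0-1)Z'(1)-\beta_0>1 .$$

Take $k=1/(4M)$ and $K=1/(1-k)$, so that $K>1$ and $K(M-1)<M$. Choose $\theta$ so that $\beta$ is slightly below $\beta_0$. Then $f(0)=-d$ with $d>0$ small.

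In units of $d$, the two branches of $u\mapsto u'$ are $C^1$-close to $-1-Mu$ for $u\le0$ and $-1+Ku$ for $u\ge0$. For small $\iota>0$, this tent map sends $[-1-\iota,\,M-1+2M\iota]$ into its interior. Hence, for small $d$ and then small $\delta$, both branches of $F$ send their parts of a rectangle

$$\mathcal R=[-(1+\iota)d,\ (M-1+2M\iota)d]\times[\tfrac12-Cd,\ \tfrac12+Cd]$$

into its interior, for a suitable constant $C$.

*Expansion.* The maps (14) and (15) do not depend on $w$, and they expand $u$ uniformly. So for a large constant $C'$ and small $\delta$, both branches of $DF$ preserve the cone $|dw|\le C'|du|$. In this cone they multiply $|du|$ by at least some $\Gamma>1$.

A curve tangent to the cone meets the switching curve at most once. By induction, only countably many points of any horizontal segment ever reach the switching curve. By Fubini's theorem, almost every orbit avoids it. Such an orbit is regular and satisfies the derivative bound.

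Each peace has duration of order $1/\delta$, and the other phases have bounded duration. Finally, for fixed $\delta$, the two extended branches and the switching curve depend smoothly on the payoffs and the learning parameters. All the inequalities used are strict, so they persist under small changes. □

## 7. Conclusion

We have shown that chaos in ε-greedy Q-learning survives the limit of infinitesimal steps, in games with only two actions per player and a dominant-strategy equilibrium. Every standard Prisoner's Dilemma has a strange attractor for suitable patient learners. On it, the players' average rewards approach the cooperative payoff as exploration decreases. Identical learners also have chaotic regimes, and in some asymmetric dilemmas their chaos is stable under perturbation.

The results are asymptotic. We have not estimated the thresholds, and those in Theorem 2 are likely to be extreme. The theorems do not cover the particular experiment of Wunder et al., which used symmetric payoffs with $\epsilon=0.1$ and $\gamma=0$. Nor do they show that optimistic initial values reach the chaotic sets, or describe infinite horizons at a fixed learning rate. It remains open whether identical learners in a symmetric dilemma can be chaotic from a set of initial values of positive volume.
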